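# Limits of Prior-free Welfare Approximation for Budgeted Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well an incentive compatible auction can approximate the envy-free optimal welfare when agents in a position environment have a common, public budget. Devanur, Ha, and Hartline (2013) introduced this benchmark and showed that the clinching auction is a 2-approximation. Ha (2026) improved the factor to $e/(e-1)\approx1.582$ and asked for the optimal one. We determine it in the limit of large supply. For an explicit constant $\rho$ with $1.1415<\rho\le1.142$, no incentive compatible mechanism with non-negative payments beats $\rho$, for any fixed set of positions and sufficiently many agents. Conversely, a random sampling auction is a $(\rho+O(m^{-1/5}\log m))$-approximation whenever the top $m$ positions have equal weight, e.g., when $m$ units are for sale. For arbitrary position environments we give an envy-free ascending auction with factor $1+\frac23\ln2<1.463$, and we show that no single-clock ascending auction beats $1.317$. The exact factor for small supply remains open.

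## 1 Introduction

A budget limits how strongly an agent can signal her value. An agent whose value is enormous can pay no more than one whose value is merely high, so an auction cannot treat the two very differently. For this reason no incentive compatible auction guarantees a constant fraction of the unconstrained optimal welfare (Dobzinski and Paes Leme, 2014), and prior-free analysis needs a benchmark that is itself constrained by the budget.

Devanur, Ha, and Hartline (2013) proposed the best welfare of an *envy-free* outcome that respects a common budget. They proved that the clinching auction is a 2-approximation to it in position environments, and that this analysis is tight. Ha (2026) obtained $e/(e-1)$ by averaging clinching auctions with different budgets, and showed that the averaged auction is no better than a $1.569$-approximation. Each of these lower bounds concerns one auction. To our knowledge, no lower bound for all mechanisms was known against this benchmark, and Ha leaves the optimal factor as an open question.

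One might expect the factor to approach one in large markets, where sampling can estimate the distribution of values. It does not, because a single agent may carry most of the welfare. The options offered to her are determined by the other bids, so they must be essentially the options offered to an ordinary agent when she is absent. One menu must therefore do two jobs: it must allocate efficiently among ordinary agents, and its largest option must be large. The first job favors a market-clearing price. The second favors a free lottery together with an upgrade at a high price. We compute the exact cost of this conflict, and show that in large markets it is the only cost.

**Summary of Results.** Define $\rho=1+\epsilon$, where

$$\epsilon=\sup_{\mu,\ell>0}\left[\frac{1-e^{-\ell}}{1-e^{-\ell}+\mu}-\frac{\ell}{(1+\mu)(\mu+\ell)}\right].\tag{1}$$

All results are for position environments with a common budget and non-negative payments.

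- For any fixed positions and sufficiently many agents, no incentive compatible mechanism beats $\rho$ (Theorem 3.1). This includes the single-item auction.
- Every instance has one envy-free allocation that is within a factor $\rho$ of the best envy-free welfare and also of the best envy-free service for the top agent (Theorem 4.1).
- If the top $m$ positions have equal weight, a sampling auction has factor $\rho+O(m^{-1/5}\log m)$ on every valuation profile (Theorem 5.1). Hence the optimal factor for $m$ units tends to $\rho$.
- In every position environment, an envy-free ascending auction has factor $1+\frac23\ln2<1.463$ (Theorem 6.1).
- No ascending auction with a single price-clock beats $1.317$, for any fixed positions and sufficiently many agents (Theorem 3.2). In particular, no average of clinching auctions is optimal in large markets.

Over all position environments, the optimal factor thus lies between $1.1415$ and $1.463$. We do not determine it.

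**Related Work.** Envy-free benchmarks are due to Hartline and Yan (2011). Our study of the benchmark starts from the Lagrangian and ironing view of Devanur et al. (2013), which builds on Myerson (1981) and Laffont and Robert (1996). Proving a prior-free lower bound by comparing the benchmark with what is achievable under a prior is the method of Goldberg et al. (2004) and Hartline and Roughgarden (2008). Random sampling auctions originate with Goldberg et al. (2001).

Clinching is due to Ausubel (2004). It was extended to budgets by Dobzinski et al. (2008) and to polymatroids by Goel et al. (2012). Our ascending auction adds a floor to the clinched amount. The floor averages over starting thresholds, as in randomized rent-or-buy algorithms (Karlin et al., 1994). We take from Ha (2026) the idea of proving the guarantee for every prefix of the agents.

Lower bounds are known for other benchmarks. Dobzinski and Paes Leme (2014) prove $4/3$ for liquid welfare, and Feng and Hartline (2018) prove $1.013$ for prior-independent approximation of the Bayesian optimal welfare.

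**Organization.** Section 2 gives the model and Section 3 the lower bounds. Section 4 proves the structural theorem on envy-free allocations, and Section 5 turns it into an auction. Section 6, which is independent of the previous three, gives the ascending auction. Appendix A bounds $\rho$ numerically.

## 2 Preliminaries

**Incentives.** There are $n$ risk-neutral agents with private values $v_i\ge0$ and a public budget $B>0$. A mechanism is a measurable map from reports $\mathbf v$ to service probabilities $x_i(\mathbf v)$ and payments $p_i(\mathbf v)\in[0,B]$. As in earlier work, a randomized mechanism is identified with its expectation. A mechanism is *incentive compatible* (IC) if a truthful report always maximizes $v_ix_i-p_i$. The auctions we construct are also individually rational.

By Myerson (1981), a mechanism is IC if and only if, for every agent and all reports of the others, her allocation $x(z)$ is non-decreasing in her report $z$ and

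$$p(z)-p(0)=\int_0^z\big(x(z)-x(t)\big)\,dt .$$

Since payments lie in $[0,B]$, it follows that

$$h\,x(V)\le B+\int_0^h x(t)\,dt\qquad\text{for all }0\le h\le V.\tag{2}$$

An IC mechanism is *ascending* if $x_i(\mathbf v)$ is unchanged when values strictly above $v_i$ are replaced by other values strictly above $v_i$. This holds for any auction that raises a single price-clock and fixes each agent's allocation when she leaves, and for any average of such auctions.

**Feasibility.** A *position environment* has weights $1\ge w_1\ge\dots\ge w_n\ge0$ with $w_1>0$. We put $w_j=0$ for $j>n$ and $W_j=w_1+\dots+w_j$. An allocation $\mathbf x\ge0$ is feasible if every $j$ agents receive at most $W_j$ in total. The $m$-unit environment has $m$ weights equal to one and the rest zero.

**Envy-free Benchmarks.** Rank the agents so that $v_1\ge\dots\ge v_n$, breaking ties by a fixed priority. Put

$$v_{n+1}=0,\qquad q_k=v_{k+1},\qquad S_k=v_1+\dots+v_k .$$

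A non-increasing allocation is a sum of *lotteries*, where lottery $k$ gives $a_k=x_k-x_{k+1}\ge0$ to each of the top $k$ agents (with $x_{n+1}=0$). Its welfare is $\sum_k a_kS_k$, the top agent receives $x_1=\sum_ka_k$, and we call $\sum_ka_kq_k$ its *cost*.

Envy-free allocations are non-increasing, and the cost is the least envy-free payment of the top agent (Hartline and Yan, 2011; Devanur et al., 2013, Lemma 2.1). Accordingly, an *envy-free allocation* is a vector $\mathbf a\ge0$ with

$$\sum_k a_kq_k\le B,\qquad\sum_ka_k\min(k,j)\le W_j\quad\text{for all }j.\tag{3}$$

Let $\mathrm{EFO}(\mathbf v)$ be the largest welfare and $\mathrm{TOP}(\mathbf v)$ the largest $x_1$ among envy-free allocations. A mechanism is a *$\beta$-approximation* if its welfare is at least $\mathrm{EFO}(\mathbf v)/\beta$ for every $\mathbf v$. Scaling the values and the budget together changes no ratio, so we may choose $B$ freely.

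## 3 Lower bounds for agents with a common budget

In this section we fix $d$ positive position weights with total $Q$, let $n$ grow, and choose $B=\Theta(1/n)$. For large $n$, any allocation with total at most $Q$ and entries $O(1/n)$ is feasible.

Fix $h>0$. Suppose agent $i$ has value $V>h$ and all others have value at most $h$. Give everyone $(Q-B/h)/n$ and give $i$ an additional $B/h$. This allocation is envy free for large $n$. In any feasible allocation the other agents contribute at most $hQ$ to the welfare, so a $\beta$-approximation must satisfy

$$x_i\ \ge\ \frac1\beta\left(\frac{Q-B/h}{n}+\frac Bh\right)-\frac{hQ}{V}.\tag{4}$$

**Theorem 3.1.** *For any fixed positions, any $\beta<\rho$, and all sufficiently large $n$, no IC mechanism is a $\beta$-approximation.*

*Proof.* Fix $\mu,\ell>0$ and set

$$r=1-e^{-\ell},\qquad h=\frac{r+\mu}{1+\mu},\qquad\nu=\frac n{\mu+\ell},\qquad B=\frac{rQ}{\mu\nu}.$$

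Let $\Phi$ be the measure with density $1/(1-z)$ on $[0,r]$ and an atom of mass $\mu$ at $h$. Its total mass is $\mu+\ell$, and $\mu(1-h)=h-r>0$. For any one agent's allocation rule $x(\cdot)$ and any $V>h$, inequality (2) and monotonicity give

$$h\,x(V)\le B+\int_0^rx(z)\,dz+(h-r)x(h)=B+\int(1-z)\,x(z)\,d\Phi(z).$$

Draw the values independently from $\Phi/(\mu+\ell)$. Divide the last inequality by $\mu+\ell$, take expectations over the other values, and sum over agents. The total allocation is at most $Q$, so

$$\mathbf E\Big[\sum_iv_ix_i(\mathbf v)\Big]+\frac{h\nu}n\sum_i\mathbf E\big[x_i(V,\mathbf v_{-i})\big]\le\nu B+Q=Q\Big(1+\frac r\mu\Big).\tag{5}$$

We now bound both terms from below for a $\beta$-approximation. The number $N$ of agents with value $h$ satisfies $N/(\mu\nu)\to1$ in probability. Giving each of them $Q/\max(N,\mu\nu)$ costs at most $rQ/(\mu\nu)=B$. Hence the first term is at least $(1-o(1))hQ/\beta$. By (4), as $V\to\infty$ the second term is at least $(1-o(1))\frac Q\beta\big(\frac h{\mu+\ell}+\frac r\mu\big)$. Therefore

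$$\beta\ \ge\ \frac{h+\frac h{\mu+\ell}+\frac r\mu}{1+\frac r\mu}-o(1)=1+\frac r{r+\mu}-\frac\ell{(1+\mu)(\mu+\ell)}-o(1).$$

Choose $\mu$ and $\ell$ to approach the supremum in (1). ∎

An ascending auction faces a further obstacle: it must decide what to give low agents before it learns how many high agents there are.

**Theorem 3.2.** *For any fixed positions, any $\beta<\frac{5/3+\ln3}{1+\ln3}=1.3176\ldots$, and all sufficiently large $n$, no ascending mechanism is a $\beta$-approximation.*

*Proof.* Take $B=Q/n$ and $\alpha=1/\beta$. Averaging over relabelings of the agents, we may assume that the mechanism is symmetric. Let $B\xi(z)$ be the allocation of an agent with value $z$ when all other values are strictly higher. This is well defined because the mechanism is ascending.

Let $0\le z'<z<2/3$. Give $\lceil zn\rceil+d$ agents the value $V$ and the rest the value $z$. Dividing all of $Q$ equally among the high agents is envy free, so as $V\to\infty$ the low agents can receive at most $(1-\alpha)Q$. By monotonicity each of them receives at least $B\xi(z')$. Letting $z\downarrow z'$ gives

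$$\xi(z')\le\frac{1-\alpha}{1-z'-(d+1)/n}.$$

Now give one agent the value $V$ and the rest the value $h=2/3$. Combining (2) and (4) as $V\to\infty$,

$$\tfrac53\alpha-o(1)\le1+\int_0^{2/3}\xi(z)\,dz\le1+(1-\alpha)\ln3+o(1).$$

Solving for $\alpha$ proves the theorem. ∎

## 4 The Envy-free Frontier

In this section we show that the conflict exploited in Theorem 3.1 never costs more than $\rho$.

**Theorem 4.1.** *For every position environment, budget, and profile $\mathbf v$, some envy-free allocation has welfare at least $\mathrm{EFO}(\mathbf v)/\rho$ and has $x_1\ge\mathrm{TOP}(\mathbf v)/\rho$.*

Such an allocation can be found by linear programming. To prove that it exists, we take a dual solution for the objective "welfare plus $c\,x_1$", scale it by $\rho$, and split it into dual solutions for the two objectives separately.

Both lemmas below assume that $c,\lambda>0$, that $\Gamma$ is concave and non-decreasing on $\{0,\dots,n\}$ with $\Gamma(0)=0$, and that

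$$S_k+c-\lambda q_k\le\Gamma(k)\qquad(k=1,\dots,n).\tag{6}$$

Let $\check q$ be the greatest convex function below $q$ on $\{1,\dots,n\}$; it is non-negative. Call $k$ a *corner* if $\check q_k=q_k$. The indices $1$ and $n$ are corners, and so is every kink of $\check q$. The first lemma bounds the gain from ironing the prices.

**Lemma 4.1.** *For every $k\ge1$, $\;S_k+c-\lambda\check q_k\le\rho\,\Gamma(k)+\epsilon\lambda q_k$.*

*Proof.* This is immediate at a corner, so let $i<k<j$ where $i$ and $j$ are consecutive corners. Take a supporting line $\Gamma(t)\le g_0+gt$ at $k$, with $g_0,g\ge0$. If $g=0$, then (6) at $n$ gives $S_k+c\le S_n+c\le\Gamma(k)$ and we are done. Otherwise rescale the values, $c$, and $\Gamma$ so that $g=1$.

Put $r_t=(S_t+c-g_0-t)/\lambda$. Then

$$r_t\le q_t,\qquad 1-r_{t+1}=(1-r_t)+\frac{1-q_t}\lambda,\tag{7}$$

and the left side of the lemma equals $\Gamma(k)+\lambda(r_k-\check q_k)$. We may therefore assume $r_k>0$. Let $\mu=(k-i)/\lambda$ and $\ell=(j-k)/\lambda$. Since $r_k\le q_k$ and $\lambda\mu\le k\le\Gamma(k)$, it suffices to show

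$$r_k-\check q_k\le\epsilon\,(r_k+\mu).$$

Write $s=1-r_k<1$. By (7), $1-r_{t+1}\le(1+1/\lambda)(1-r_t)$. As $r_n\le q_n=0$, this forces $s>0$. It also gives $1-q_j\le\min(1,se^\ell)$. Summing (7) from $i$ to $k-1$, and using $r_i\le q_i$ and $q_t\le q_i$, gives $s\ge(1+\mu)(1-q_i)$. Since $\check q_k=(\ell q_i+\mu q_j)/(\mu+\ell)$, we obtain

$$r_k-\check q_k\le E(s,\ell):=\frac{\mu\min(1,se^\ell)+\ell s/(1+\mu)}{\mu+\ell}-s .$$

It remains to check that $E(s,\ell)\le\epsilon(1-s+\mu)$.

- If $s=e^{-\ell}$, then $E(s,\ell)=1-s-\frac{\ell(1-s+\mu)}{(1+\mu)(\mu+\ell)}$, and the inequality follows from (1).
- If $s>e^{-\ell}$, lowering $\ell$ to $\ln(1/s)$ increases $E$, and the first case applies.
- If $s<e^{-\ell}$, then $E(s,\ell)=se^\ell E(e^{-\ell},\ell)\le\epsilon(1-e^{-\ell}+\mu)\le\epsilon(1-s+\mu)$. ∎

For $\theta\in[0,1]$, define $F(0)=H(0)=0$ and, for $k\ge1$,

$$F(k)=c-\theta\lambda\check q_k,\qquad H(k)=S_k-(\rho-\theta)\lambda q_k .$$

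Let $\bar F$ and $\bar H$ be their least concave majorants on $\{0,\dots,n\}$. These are non-decreasing, because $F$ and $H$ are maximized at $n$. Lemma 4.1 and $\check q\le q$ give, for every $\theta$,

$$F+H\le\rho\,\Gamma.\tag{8}$$

The second lemma says that for a suitable $\theta$ this inequality survives ironing $F$ and $H$ separately.

**Lemma 4.2.** *For some $\theta\in[0,1]$, $\;\bar F+\bar H\le\rho\,\Gamma$.*

*Proof.* Let $K_F$ and $K_H$ be the sets of $k\ge1$ that maximize $F(k)/k$ and $H(k)/k$. Then $\bar F$ is linear up to $\max K_F$, and $\bar H$ is linear up to $\max K_H$. Because $F$ is concave on $\{1,\dots,n\}$, we have $\bar F=F$ from $\min K_F$ on.

Let $\theta$ be the largest number in $[0,1]$ for which

$$\min K_F\le\max K_H.\tag{9}$$

It exists because the condition is closed in $\theta$ and holds at $\theta=0$, where $K_F=\{1\}$. If $\theta<1$, then (9) fails for slightly larger parameters, and their maximizers are also maximizers at $\theta$. Hence

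$$\theta=1\quad\text{or}\quad\min K_H<\max K_F.\tag{10}$$

Since $\Gamma$ is concave, it suffices to check the lemma at $n$ and at the kinks of $\bar H$ and $\bar F$.

Suppose $k=n$ or $k$ is a kink of $\bar H$. Then $\bar H(k)=H(k)$ and $k\ge\max K_H$. By (9), $\bar F(k)=F(k)$, and (8) applies.

Suppose $k$ is a kink of $\bar F$. Then $\bar F(k)=F(k)$, $k\ge\max K_F$, and $k$ is a corner. There are two cases.

- If $k\ge\min K_H$, then $\bar H(k)$ lies on a chord of $H$ between indices $i\le k\le j$ with $i\ge1$. The value $S_k$ is on or above the corresponding chord of $S$, by concavity. The value $q_k$ is on or below the chord of $q$, because $k$ is a corner. So $\bar H(k)=H(k)$, and (8) applies.
- If $k<\min K_H$, then $\theta=1$ by (10). Since $S$ is a concave majorant of $H$, (6) gives $\bar F(k)+\bar H(k)\le c-\lambda q_k+S_k\le\Gamma(k)$. ∎

*Proof of Theorem 4.1.* Write $\langle f\rangle=\sum_{k=1}^n(w_k-w_{k+1})f(k)$. This functional is linear and monotone in $f$, and $\langle\min(\cdot,j)\rangle=W_j$. A concave non-decreasing $f$ with $f(0)=0$ is a non-negative combination of the functions $\min(\cdot,j)$. So every envy-free allocation satisfies $\sum_ka_kf(k)\le\langle f\rangle$ for such $f$.

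For $c>0$, let $\mathrm{OPT}_c$ be the maximum of $\sum_ka_k(S_k+c)$ subject to (3). Linear programming duality gives $\lambda\ge0$ and $\Gamma=\sum_j\gamma_j\min(\cdot,j)$, with $\gamma_j\ge0$, that satisfy (6) and $\mathrm{OPT}_c=\lambda B+\langle\Gamma\rangle$. Increasing $\lambda$ preserves (6), so by passing to a limit we may assume $\lambda>0$. With $\theta$ from Lemma 4.2,

$$c\,\mathrm{TOP}\le\langle\bar F\rangle+\theta\lambda B,\qquad\mathrm{EFO}\le\langle\bar H\rangle+(\rho-\theta)\lambda B .$$

Adding these gives $\mathrm{EFO}+c\,\mathrm{TOP}\le\rho\,\mathrm{OPT}_c$ for every $c>0$.

The pairs (welfare, $x_1$) of envy-free allocations form a compact convex set. If none dominated $(\mathrm{EFO},\mathrm{TOP})/\rho$, a non-negative direction would strictly separate that point from the set. After a small perturbation the direction is proportional to $(1,c)$ with $c>0$, a contradiction. ∎

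## 5 Welfare approximation in large markets

We now estimate the profile from a sample and sell the lotteries of Theorem 4.1 at posted prices. The highest values cannot be estimated, but the guarantee on $x_1$ makes this unnecessary.

Let $K\ge2$ be an integer, and suppose $w_1=\dots=w_m$ with $m\ge K^5$. Put $\delta=1/K$ and $j_0=K^3$. We pad the profile with infinitely many dummy agents of value zero, ranked last. This changes neither benchmark.

**Definition 5.1 (Sampling Auction).**

1. Put each agent, real or dummy, in the sample independently with probability $\delta$. Sampled agents receive and pay nothing. Let $s_1\ge s_2\ge\cdots$ be their values.
2. Form the estimated profile $\tilde v_k=s_{\max(j_0,\lceil k/K\rceil)}$, which vanishes for $k>Kn$. Let $\mathbf a$ be the allocation of Theorem 4.1 for $(\tilde v_1,\dots,\tilde v_{Kn})$.
3. For each $k$, create $\lfloor(1+2\delta)k+2\delta m\rfloor$ tickets of type $k$. Each gives service $a_k/(1+4\delta)$ at the per-unit price $\tilde v_{k+1}$. This price is the value of sample agent number $j(k)=\max(j_0,\lceil(k+1)/K\rceil)$.
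4. Visit the unsampled real agents in a fixed order that is independent of the bids. Each buys one ticket of every type $k$ that is still available and for which she is ranked above sample agent $j(k)$.

**Theorem 5.1.** *If $w_1=\dots=w_m$ and $m\ge K^5$, then for every sample the sampling auction is feasible, IC, individually rational, and charges at most $B$. On every profile its expected welfare is at least*

$$\Big(1-\frac{11+\ln K}K\Big)\frac{\mathrm{EFO}(\mathbf v)}\rho .$$

*Proof.* The tickets offered to an agent do not depend on her bid, and she buys a utility-maximizing set of them. One ticket of every type costs at most $B$, by (3). This proves the claims on incentives and payments.

For feasibility, note that $\sum_ka_k\le w_1$. So any $j\le m$ agents receive at most $jw_1=W_j$. Any $j>m$ agents receive at most

$$\frac1{1+4\delta}\sum_ka_k\big((1+2\delta)\min(k,j)+2\delta m\big)\le\frac{(1+2\delta)W_j+2\delta W_m}{1+4\delta}\le W_j .$$

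For welfare we may assume $K>11$.

*The sample.* Let $\pi_j$ be the rank of the $j$th sample agent. It is a sum of $j$ independent geometric variables with mean $K$ and variance at most $K^2$. Let $\mathcal E$ be the event that $|\pi_j-jK|\le j$ for all $j\ge j_0$. Let $\sigma$ be the supremum over $k$ of the fraction of the top $k$ agents that is sampled.

Running averages of i.i.d. variables form a reverse martingale. Doob's maximal inequalities therefore give $\Pr[\mathcal E]\ge1-K^2/j_0=1-\delta$ and $\Pr[\sigma>t]\le\delta/t$. The latter implies $\mathbf E[\sigma]\le\delta(1+\ln K)$. Assume from now on that $\mathcal E$ holds.

Let $N(t)$ and $\tilde N(t)$ count the entries of $\mathbf v$ and $\tilde{\mathbf v}$ that exceed $t$. For $t\ge s_{j_0}$ we have $\tilde N(t)=0$. For $0\le t<s_{j_0}$ we have $\tilde N(t)=jK$ and $\pi_j\le N(t)<\pi_{j+1}$ for some $j\ge j_0$, and hence

$$(1-\delta)\tilde N(t)\le N(t)\le(1+2\delta)\tilde N(t).\tag{11}$$

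Let $\Delta=\sum_i(v_i-s_{j_0})^+$ be the part of the values that the estimate cuts off. We use the identity $S_k=\int_0^\infty\min(k,N(t))\,dt$ and its analogue for the prefix sums $\tilde S_k$ of $\tilde{\mathbf v}$.

*The benchmark.* By (11), $S_k\le(1+2\delta)(\tilde S_k+\Delta)$. Put $\tilde k=\lfloor k/(1-\delta)\rfloor\ge k$. Since $N(v_{k+1})\le k$, we have $\tilde N(v_{k+1})\le\tilde k$, that is, $\tilde v_{\tilde k+1}\le v_{k+1}$.

Take a welfare-optimal envy-free allocation for $\mathbf v$, scale it by $1-\delta$, and replace each lottery $k$ by lottery $\tilde k$. The result satisfies (3) for $\tilde{\mathbf v}$. Together with Theorem 4.1, this gives

$$\frac{1-\delta}{1+2\delta}\,\mathrm{EFO}(\mathbf v)\le\mathrm{EFO}(\tilde{\mathbf v})+\Delta\,\mathrm{TOP}(\tilde{\mathbf v})\le\rho\sum_ka_k(\tilde S_k+\Delta).\tag{12}$$

*The auction.* There are $k'=\pi_{j(k)}-1$ agents ranked above sample agent $j(k)$. Since $k\le Kj(k)\le k+\delta m$, the event $\mathcal E$ gives

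$$(1-2\delta)k\le k'\le(1+\delta)(k+\delta m).$$

By the upper bound, there are enough tickets for all of these agents. They include everyone with value above $s_{j_0}$, so the lower bound and (11) give $S_{k'}\ge(1-2\delta)(\tilde S_k+\Delta)$. By summation by parts, the sampled agents among them have total value at most $\sigma S_{k'}$. The welfare is thus at least

$$(1-\sigma)\frac{1-2\delta}{1+4\delta}\sum_ka_k(\tilde S_k+\Delta)\ge(1-\sigma)(1-9\delta)\frac{\mathrm{EFO}(\mathbf v)}\rho,$$

by (12). The bounds on $\Pr[\mathcal E]$ and $\mathbf E[\sigma]$ complete the proof. ∎

Theorems 3.1 and 5.1 together give the tight factor.

**Corollary 5.1.** *Let $\beta_m$ be the infimum of the factors that IC mechanisms achieve in the $m$-unit environment for all numbers of agents. Then $\rho\le\beta_m\le\rho+O(m^{-1/5}\log m)$ as $m\to\infty$.*

In an arbitrary position environment we may average the top $m$ weights and then run the sampling auction. Averaging replaces $W_j$ by $\min(W_j,jW_m/m)$, so it leaves the benchmark unchanged on profiles with $\mathrm{TOP}(\mathbf v)\le W_m/m$. For a single item, the guarantee of Theorem 5.1 therefore holds on all profiles where no envy-free allocation gives any agent more than $1/m$.

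## 6 Welfare approximation in all position environments

Set $B=1$ and $\beta_0=1+\frac23\ln2$. Let $P_j$ be the largest total service of the top $j$ agents in any envy-free allocation, with $P_0=0$.

**Theorem 6.1.** *Every position environment has an ascending, individually rational, envy-free mechanism in which, for every $j$, the top $j$ agents receive at least $P_j/\beta_0$ in total. In particular, it is a $\beta_0$-approximation.*

Clinching sells nothing until competition permits it, and by then the price may be so high that the budget buys little. Our auction also sells early, at a rate set by the utility that an envy-free allocation could offer at the current price.

### 6.1 An allocation floor

For $z\ge0$, let

$$U(z)=\max\Big\{\sum_ka_k(z-q_k):\mathbf a\text{ satisfies (3)}\Big\}.$$

This function is convex, non-decreasing, and piecewise linear. It satisfies $U(0)=0$ and $U(z)\ge z\,\mathrm{TOP}-1$. Let $y(z)$ be its left derivative, with $y(0)=0$.

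Lotteries with $q_k\ge z$ can be deleted from a maximizer. This has two consequences. First, $U(z)$ and $y(z)$ depend only on the values strictly below $z$. Second, for $z>0$ some maximizer has $x_1=y(z)$ and uses only lotteries with $q_k<z$; to see this, take a maximizer for a point just below $z$.

Define the *floor*

$$b(z)=\frac{G(U(z))\,y(z)}{\beta_0},\qquad\text{where}\quad G(u)=\begin{cases}0&u\le1/3,\\2-\frac2{3u}&1/3\le u\le2/3,\\1&u\ge2/3.\end{cases}$$

The floor is non-decreasing. Since $\int_0^\infty(1-G)=\beta_0-1$, we have

$$1+\int_0^zb(t)\,dt\ \ge\ \frac{1+U(z)}{\beta_0}\ \ge\ \frac{z\,\mathrm{TOP}}{\beta_0}.\tag{13}$$

The next lemma says that giving the floor to low agents leaves enough for high agents. Its proof is at the end of the section.

**Lemma 6.1.** *For all $0\le j\le J\le n$, $\;P_j/\beta_0+\sum_{j<i\le J}b(v_i)\le W_J$.*

### 6.2 Clinching with a floor

All active agents hold the same amount $\xi(z)$ when the clock is at $z$, and they pay for each increment at the clock price. An agent who spent her remaining budget at price $z$ would hold

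$$T(z)=\frac1z\Big(1+\int_0^z\xi(t)\,dt\Big),\qquad T(0)=\infty .$$

Thus $j$ active agents can absorb at most $L_j(z)=\min(W_j,jT(z))$, where $L_0=0$.

**Definition 6.1 (Clinching with a Floor).** Start with $R_n=W_n$. For $k=n,\dots,1$, run stage $k$ as follows.

1. Agents $1,\dots,k$ are active, and the clock rises from $v_{k+1}$ to $v_k$. Each active agent holds
$$\xi(z)=\min\Big\{T(z),\ \max\{b(z),\,R_k-L_{k-1}(z)\}\Big\}.$$
2. Agent $k$ leaves with her current holding $x_k$ and pays $v_kx_k-\int_0^{v_k}\xi$.
3. The supply for the remaining agents becomes $R_{k-1}=\min(W_{k-1},R_k-x_k)$.

Step 1 is a differential equation for $zT(z)$. For $z\le1$ we have $T\ge w_1$, and the right side does not involve $T$. For $z\ge1$ it is bounded, measurable in $z$, and Lipschitz in $zT$. So there is a unique solution.

*Proof of Theorem 6.1.*

*The holding never decreases.* Since $(zT)'=\xi\le T$, the function $T$ is non-increasing, and it is constant while $\xi=T$. Within a stage the inner maximum is therefore non-decreasing, and $\xi$ is constant once that maximum reaches $T$.

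Now consider the departure of agent $k\ge2$, with all functions evaluated at $v_k$. We have $x_k\le T$. If $x_k\le b$, the next holding is at least $x_k$. Otherwise $x_k\le R_k-L_{k-1}$, which gives $R_{k-1}\ge L_{k-1}$ and $L_{k-1}+x_k\le L_k$. As $L_j$ is concave in $j$,

$$R_{k-1}-L_{k-2}\ge L_{k-1}-L_{k-2}\ge L_k-L_{k-1}\ge x_k,$$

so again the next holding is at least $x_k$.

*Incentives.* While an agent is active, the run does not depend on her report. Her allocation is monotone in her report, and she is charged Myerson's payment with $p(0)=0$. The payment is at most $1$ because $x_k\le T(v_k)$. So the auction is IC, individually rational, and ascending. It is envy free because every agent receives her favorite point on one common path of holdings and payments.

*Purchasing power.* We have $\xi\ge b$ until $\xi$ first equals $T$, and $T$ is constant from then on. By (13), throughout the auction

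$$T\ge\mathrm{TOP}/\beta_0,\qquad\text{and hence}\qquad jT\ge P_j/\beta_0.\tag{14}$$

*Enough supply remains.* Fix $j\ge0$. For $k\ge j$, let

$$A_k=P_j/\beta_0+\sum_{j<i\le k}\min\{b(v_i),T(v_i)\}.$$

Lemma 6.1 gives $A_k\le W_k$. With (14) and the monotonicity of $T$, it also gives $A_{k-1}\le L_{k-1}(v_k)$ for $k>j$.

We show $R_k\ge A_k$ by downward induction, starting from $R_n=W_n$. Let $k>j$. If $x_k\le b(v_k)$, then $x_k=A_k-A_{k-1}$. Otherwise $R_k-x_k\ge L_{k-1}(v_k)$. In both cases $R_{k-1}\ge A_{k-1}$. Hence

$$R_j\ge P_j/\beta_0.\tag{15}$$

In particular $R_0\ge0$. Since $x_k\le R_k-R_{k-1}$, we get $x_1+\dots+x_k\le R_k\le W_k$. The allocation is non-increasing, so it is feasible.

*The supply is used.* We show by upward induction on $k$ that

$$x_1+\dots+x_k\ge\min\{R_k,\ kT(v_{k+1})\}.\tag{16}$$

Suppose $x_k=T(v_k)$, so that the left side is at least $kT(v_k)$. Whenever $kT\le R_k$ during stage $k$, we have $\xi=T$ and $T$ stops falling. So $kT(v_k)$ is at least the right side.

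Suppose instead $x_k<T(v_k)$, so that $R_k-x_k\le L_{k-1}(v_k)$. For $k=1$ this says $x_1\ge R_1$. For $k\ge2$ it gives $R_{k-1}=R_k-x_k\le(k-1)T(v_k)$, and by induction the left side is at least $R_{k-1}+x_k=R_k$.

By (14), (15), and (16), the top $j$ agents receive at least $P_j/\beta_0$. The welfare bound follows from $\sum_iv_ix_i=\sum_j(v_j-v_{j+1})(x_1+\dots+x_j)$. ∎

*Proof of Lemma 6.1.* We first treat $j=0$. Let $M$ be the largest index at most $J$ with $U(v_M)>1/3$; if there is none, the sum is zero. For $i\le M$, write

$$U_i=U(v_i),\qquad y_i=y(v_i),\qquad C_i=v_iy_i-U_i,\qquad D_i=v_i(y_1-y_i).$$

Here $C_i\in[0,1]$ is the cost of the maximizer at $v_i$ described in Section 6.1. We have $D_i\ge0$, and $C_i+D_i\le1$ because $U_i\ge v_iy_1-C_1$. Since $\beta_0>1.45$, it suffices to show that

$$\sum_{i\le M}G(U_i)\,y_i\le1.45\,W_M.\tag{17}$$

The maximizer at $v_i$ gives $y_i$ to agents $1,\dots,i$. It gives at least $y_i-C_i/v_l$ to each agent $l>i$, since every lottery that excludes $l$ has price at least $v_l$. Its feasibility therefore implies

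$$My_i\le W_M(1+C_i\tau_i),\qquad\text{where}\quad\tau_i=\frac1{W_M}\sum_{i<l\le M}\frac1{v_l}.$$

Define $Z$ by $My_1=(1+Z)W_M$. If $Z\le0$, then (17) is clear, so assume $Z>0$. The case $i=1$ gives $Z\le\tau_1$. Since $y_i/y_1=(U_i+C_i)/(U_i+C_i+D_i)$, the general case reads

$$(1+Z)(U_i+C_i)\le(1+C_i\tau_i)(U_i+C_i+D_i).\tag{18}$$

Let $g_i=(1-G(U_i))U_i=(2/3-U_i)^+$ and $\psi_i=D_i+g_i$. Then $v_i(y_1-G(U_i)y_i)\ge\psi_i$, and so

$$\frac1{W_M}\sum_{i\le M}G(U_i)\,y_i\le1+Z-\sum_{i\le M}\psi_i(\tau_{i-1}-\tau_i).\tag{19}$$

Put $f=\min\{1,\,2Z/3,\,(1+Z)/3\}$. We claim that

$$\psi_i\le s<f\quad\Longrightarrow\quad Z-\tau_i\le\tfrac35\,s\,(1-f+s).\tag{20}$$

To prove the claim, note that $U_iZ+g_i\ge f$. Indeed, the left side is linear in $U_i$ on $[1/3,2/3]$, is at least $f$ at both ends, and increases afterwards. Hence $U_iZ-D_i\ge f-s>0$.

Regard the left side of (18) minus its right side as a function of $C_i$. It is concave, equals $U_iZ-D_i>0$ at zero, and is non-positive at the actual $C_i\le1-D_i$. So it is non-positive at $1-D_i$. Rearranging this inequality gives

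$$Z-\tau_i\le\frac{D_i}{1+U_i}\cdot\frac{1-U_iZ}{1-D_i}.$$

The first factor is non-negative and at most $(s-g_i)/(5/3-g_i)\le3s/5$. The second is at most $1-(U_iZ-D_i)\le1-f+s$. This proves (20).

The intervals $[\tau_i,\tau_{i-1})$ cover $[0,Z]$. By (20), for $0\le s<f$, those with $\psi_i>s$ have total length at least $Z-\frac35s(1-f+s)$. Integrating over $s$ shows that the right side of (19) is at most

$$1+Z(1-f)+\tfrac3{10}f^2-\tfrac1{10}f^3 .$$

If $f=1$, this equals $1.2$. Otherwise $Z=3f/2$ or $Z=3f-1$. Using $f^3\ge\frac43f-\frac{16}{27}$, the expression is then at most, respectively,

$$\tfrac{143}{135}+\tfrac{41}{30}f-\tfrac65f^2<1.449\qquad\text{or}\qquad\tfrac8{135}+\tfrac{58}{15}f-\tfrac{27}{10}f^2<1.444 .$$

This proves (17), and with it the case $j=0$ for every profile.

For $j\ge1$, raise the top $j$ values to a large number $V$. This leaves $b(v_i)$ unchanged for $i>j$. Take an allocation that attains $P_j>0$ for the original profile, and average it over the top $j$ agents. It stays feasible, its cost does not rise, and it now uses only lotteries $k\ge j$. So it is envy free for the new profile.

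For the new profile we thus have $U(V)\ge VP_j/j-1$ and $y(V)\ge U(V)/V$. Hence $b(V)\ge(P_j/j-1/V)/\beta_0$ for large $V$. Apply the case $j=0$ to the new profile and let $V\to\infty$. ∎

## A Numerical bounds on the constant

**Lemma A.1.** $1.1415<\rho\le1.142$.

*Proof.* At $\mu=\ell=4/3$, the bracket in (1) exceeds $0.35579-3/14>0.1415$.

For the upper bound, let $r=1-e^{-\ell}$ and $t=r/\mu$. The function $r/\ell=\int_0^1(1-r)^s\,ds$ is concave in $r$. Its tangent at $r=3/4$ gives $r/\ell\le1.172-0.84\,r$ on $(0,1)$. By the inequality of arithmetic and geometric means,

$$(1+\mu)\Big(t+\frac r\ell\Big)\le(1+\mu)(t+1.172-0.84\,t\mu)\le\frac{(1.84\,t+1.172)^2}{3.36\,t}.$$

The bracket in (1) therefore satisfies

$$\frac t{1+t}-\frac t{(1+\mu)(t+r/\ell)}\le\frac t{1+t}-\frac{3.36\,t^2}{(1.84\,t+1.172)^2}.$$

The right side is below $0.142$ because

$$3.36\,t^2(1+t)-(0.858\,t-0.142)(1.84\,t+1.172)^2\ \ge\ 0.455\,t^3+0.14\,t^2-0.5661\,t+0.195\ >\ 0 .$$

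The last inequality follows by bounding $t^3$ and $t^2$ below by their tangents at $t=0.55$. ∎
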